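# Closing the Integrality Gap of CRNA Scheduling with Handovers: Θ(k) Extra CRNAs per Shift for k Shifts

Claude

*Autonomous unpublished manuscript*

We study the two-stage stochastic integer program of Sinha, Bansal, Ozaltin and Russell, which assigns Certified Registered Nurse Anesthetists (CRNAs) to surgeries and charges for handovers and under-staffing. We ask how many extra CRNAs make an integer schedule as cheap as a fractional one. For $k$ contiguous shifts without overtime, we show that $O(k)$ extra CRNAs per shift attain the value of a compact linear programming (LP) relaxation in every scenario. The bound does not depend on the costs or on the numbers of surgeries, operating rooms, periods and scenarios. Its order is optimal: there are instances in which the relaxation has value zero, but any staffing with fewer than about $k^2/16$ extra CRNAs in total leaves arbitrarily many handovers or under-staffed periods. Consequently, when rosters are ample and the costs are fixed and equal across shifts, the worst-case additive integrality gap is $\Theta(k^2)$. A staffing decision meeting the upper bound is obtained from one LP. The accompanying second-stage assignments are shown to exist by a topological argument, which does not construct them in polynomial time.

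*Key words:* CRNA Scheduling, Handovers, Integer Recourse, Integrality Gap, Discrepancy, Necklace Splitting

## 1. Introduction

Transferring a patient from one anesthetist to another during surgery can lose clinical information. A department that wants to avoid such handovers needs more than an adequate headcount in each period: one person must be free for the whole of each surgery. This requirement makes the assignment of CRNAs a combinatorial problem.

Sinha et al. model it as a two-stage program called Stochastic CRNA Scheduling with Handovers (SCSH). CRNAs are called for shifts in the first stage. They are assigned to operating rooms (ORs) in the second stage, once surgery durations are known. The solution method of Sinha et al. relies on a tightened LP relaxation of the second stage, whose strength they assess by experiment.

In this paper, we ask what integrality costs when it is measured in nurses. Suppose that an LP relaxation promises a certain cost of handovers and under-staffing. How many additional CRNAs must be called so that the promise can be kept in every scenario?

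One might expect the answer to grow with the size of the hospital. We show that, after one constraint of the relaxation is replaced, the worst case depends only on the number $k$ of shifts, and that it is $\Theta(k)$ CRNAs per shift. No bound in terms of $k$ holds for the cost gap at a fixed staffing level. Even with six shifts, a bounded number of extra CRNAs can remove an unbounded cost.

These results are structural. We do not optimize the constant in the general upper bound, and that bound is not informative for a suite of nine ORs such as the one studied by Sinha et al. The lower-bound instances are very large relative to $k$.

Section 2 reviews related work, and Section 3 states the model and its relaxation. Sections 4 and 5 present the upper and lower bounds, and Section 6 concludes. All proofs are in the appendices.

## 2. Literature Review

Section 2.1 covers shift scheduling and integer recourse, Section 2.2 credits the rounding techniques that we use, and Section 2.3 lists our contributions.

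### 2.1. Shift Scheduling and Integer Recourse

Sinha et al. describe the convex hull of the assignment and handover constraints of one CRNA in two consecutive periods. They also prove that handovers from regular CRNAs can be confined to shift ends, a result that we use. They do not bound the integrality gap.

With one scenario, and with handovers and under-staffing forbidden, SCSH becomes a fixed job scheduling problem with shifts. Kolen and Kroon (1993, 1994) study the complexity of such problems and compare their preemptive and non-preemptive versions. Bhatia et al. (2007) give constant-factor approximations for related problems of buying machines with availability intervals. Ghildiyal and Muralidhara (2026) obtain an additive guarantee for a different model, in which identical machines need breaks.

For integer recourse, Kim and Mehrotra (2015) convexify the second stage of a nurse staffing model without handovers. General convex approximations have error bounds that depend on the variation of the density of the random data (Romeijnders et al. 2016, Kryeziu 2026). Our bound holds scenario by scenario and needs no distributional assumption. We are not aware of an earlier additive bound for SCSH that is independent of the instance size.

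### 2.2. Rounding Methods

Intervals can be divided evenly among identical machines with imbalance at most one (Antoniadis et al. 2011). A sequence can also be rounded with bounded error in the partial sums of two orders (Knuth 1995), but this fails for three orders (Newman et al. 2012). In SCSH, each surgery has its own fractional split among the shifts. It can also involve three relevant times: its start, its end, and the time at which a regular CRNA ends a period of under-staffing.

Our upper bound uses the following known techniques:

- the pairing of consecutive starts and consecutive ends, as in Antoniadis et al. (2011);
- rounding one binary digit at a time (Lovász et al. 1986);
- the discrepancy theorem of Spencer (1985);
- necklace splitting (Hobby and Rice 1965, Alon and West 1986), with cut beads rounded by a flow argument as in Alon et al. (2006).

Our lower bound builds on Hoffman's set system of sibling groups and root-to-leaf paths in a tree (see Matoušek 1999).

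### 2.3. Contributions

i. We prove that $O(k)$ extra CRNAs per shift close the second-stage integrality gap in every scenario. Two steps of the proof appear to be new. The first turns necklace cuts into handovers and pays for them with dual prices. The second is a form of necklace splitting that also keeps the errors caused by the cuts from accumulating.

ii. We prove that $\Omega(k^2)$ extra CRNAs can be necessary in total, however they are distributed over the shifts.

iii. We obtain a polynomial-time staffing rule whose cost exceeds the optimum by at most the cost of $O(k)$ CRNAs per shift. The rule may exceed a tight roster by $O(k)$ CRNAs.

iv. When the fractional solution has no handovers, we show that $k$ extra CRNAs per shift suffice, and we also construct the assignments in polynomial time.

## 3. Model Formulation

Let $S$ be the set of shifts, with $k=|S|$, let $J$ be the set of ORs, and let $T$ be the set of periods. Shift $s$ covers an interval $T_s\subseteq T$ and has a roster $I_s$. Calling one of its CRNAs costs $c^f_s\ge0$. A handover costs $c^h>0$, and an under-staffed period of a surgery costs $c^u>0$. There is no overtime.

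CRNAs on the same shift are interchangeable, so a first-stage decision is a vector $\mathbf n\in\mathbb Z_+^S$ of headcounts. Let $Q(\omega,\mathbf n)$ be the optimal second-stage cost in scenario $\omega$, which has probability $p_\omega$. Then

$$(\text{SCSH})\qquad v^*=\min\Big\{\sum_s c_s^fn_s+\sum_\omega p_\omega Q(\omega,\mathbf n):\ \mathbf n\in\mathbb Z_+^S,\ n_s\le|I_s|\ \ \forall s\Big\}.$$

We define $Q(\omega,\mathbf n)$ for all $\mathbf n\in\mathbb Z_+^S$, and we omit $\omega$ when the scenario is fixed.

A scenario is a set $V$ of surgeries. Surgery $v$ occupies an interval $U_v\subseteq T$, and at most $|J|$ surgeries are active in any period. In each of its periods, a surgery is assigned either to a regular CRNA on duty or to a dummy CRNA that represents under-staffing. A regular CRNA serves at most one surgery at a time. Every change of assignee during a surgery is a handover.

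We give the dummy the label $0$ and each regular CRNA the label of their shift. A *plan* for $v$ is a map $\pi:U_v\to S\cup\{0\}$ such that $\pi(t)=s\in S$ only if $t\in T_s$. Its cost is

$$c(\pi)=c^h\,|\{t:\pi(t)\ne\pi(t+1)\}|+c^u\,|\{t:\pi(t)=0\}|.$$

For real $\mathbf n\ge0$, consider the relaxation

$$L(\mathbf n)=\min\Big\{\sum_{v,\pi}c(\pi)\lambda_{v\pi}:\ \sum_\pi\lambda_{v\pi}=1\ \ \forall v,\quad \sum_{v,\pi:\,\pi(t)=s}\lambda_{v\pi}\le n_s\ \ \forall s,\,t\in T_s,\quad\boldsymbol\lambda\ge0\Big\}.\tag{1}$$

The left-hand side of the capacity constraint is the *load* of shift $s$ in period $t$. A plan is *regular* if it leaves a label $s\in S$ only at the end of shift $s$.

**PROPOSITION 1.**

*(a) For integer $\mathbf n$, $Q(\mathbf n)$ is the value of (1) with $\boldsymbol\lambda$ binary. In particular, $L(\mathbf n)\le Q(\mathbf n)$.*

*(b) For integer $\mathbf n$, problem (1) has an optimal solution supported on regular plans.*

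*(c) $L(\mathbf n)$ is the value of the following compact LP, in which $\ell$ ranges over $S\cup\{0\}$ and $y_{svt}=0$ for $t\notin T_s$:*

$$\begin{aligned}\min\ \ &c^h\sum_{\ell,v,t}\beta_{\ell vt}+c^u\sum_{v,t}y_{0vt}\\ \text{s.t.}\ \ &\textstyle\sum_\ell y_{\ell vt}=1&&\forall v,\ t\in U_v,\\ &\textstyle\sum_v y_{svt}\le n_s&&\forall s,\ t\in T_s,\\ &\beta_{\ell vt}\ge y_{\ell vt}-y_{\ell v(t+1)}&&\forall \ell,\ v,\ \{t,t+1\}\subseteq U_v,\\ &\mathbf y,\boldsymbol\beta\ge0.\end{aligned}\tag{2}$$

For regular CRNAs, (2) is the strengthened formulation of Sinha et al., aggregated by shift. The difference lies in handovers from the dummy $i_d$. They record these through $\bar w_{it}\ge x_{i_djt}+x_{ij(t+1)}-1$, where $x_{ijt}$ assigns CRNA $i$ to OR $j$ in period $t$. Example 1 shows that this constraint has to be replaced for our purpose.

**EXAMPLE 1.** One shift with $N$ CRNAs covers periods $1,2,3$. There are $N$ surgeries on $\{1,2\}$ and $N$ surgeries on $\{2,3\}$. Spread every CRNA evenly over the first group in periods 1 and 2, and over the second group in period 3. Assign the dummy to the second group in period 2. With $\bar w_{i2}=1/N$, this solution is feasible for the strengthened relaxation of Sinha et al., and it costs $Nc^u+c^h$.

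With $N+\Delta$ CRNAs, at least $N-\Delta$ surgeries are under-staffed in period 2. The true cost is therefore at least $(N-\Delta)(c^u+\min\{c^u,c^h\})$, and no fixed $\Delta$ closes the gap for all $N$.

## 4. Upper Bounds on the Number of Extra CRNAs

### 4.1. The Second Stage

Proposition 2 is the main result of the paper. We write $\mathbf 1$ for the all-ones vector.

**PROPOSITION 2.** *There is an absolute integer constant $C$ such that, for every instance with $k$ shifts, every scenario $\omega$ and every real $\mathbf n\ge0$,*

$$Q(\omega,\lceil\mathbf n\rceil+Ck\mathbf 1)\le L(\omega,\mathbf n).$$

The proof divides the horizon into cells, inside which the fractional solution has a simple form. If there are few cells, we round without adding any handover. If there are many, we add $O(k)$ handovers per cell. Many cells arise only when the dual prices of CRNA time are high. In that case, the extra CRNAs lower the LP value enough to pay for the added handovers.

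The next proposition gives an explicit constant and an algorithm in a special case.

**PROPOSITION 3.** *Given a rational feasible solution of (1) supported on constant plans, one can find in polynomial time an assignment for $\lceil\mathbf n\rceil+k\mathbf 1$ that has no handovers and no greater cost. In particular, $L(\mathbf n)=0$ implies $Q(\lceil\mathbf n\rceil+k\mathbf 1)=0$.*

### 4.2. The First Stage

The number of extra CRNAs in Proposition 2 is the same in all scenarios, so they can be called in the first stage. Let $\mathbf n^*$ solve

$$v^{LP}=\min\Big\{\sum_sc_s^fn_s+\sum_\omega p_\omega L(\omega,\mathbf n):\ 0\le n_s\le|I_s|\ \ \forall s\Big\}.$$

By Proposition 1, this is an LP of polynomial size and $v^{LP}\le v^*$. We call the rosters *ample* if $|I_s|\ge|J|$ for all $s$.

**COROLLARY 1.** *The staffing $\hat n_s=\min\{\lceil n_s^*\rceil+Ck,\ |J|\}$ has total expected cost at most*

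$$v^{LP}+(Ck+1)\sum_sc^f_s.$$

*It is feasible for SCSH when the rosters are ample. In general, it exceeds each roster by at most $Ck$ CRNAs.*

For fixed shifts and staffing costs and ample rosters, the relative error of this rule therefore tends to zero as $v^*$ grows.

## 5. A Matching Lower Bound

Call each handover, and each under-staffed period of a surgery, a *fault*.

**PROPOSITION 4.** *For every even $k\ge6$ and every integer $H\ge0$, there are $k$ shifts of equal length, a scenario and an integer vector $\mathbf n$ with $L(\mathbf n)=0$ such that the following holds. If $\mathbf n'\in\mathbb Z_+^S$ admits an assignment with at most $H$ faults, then*

$$\sum_sn'_s\ \ge\ \sum_sn_s+\frac{(k+2)(k-4)}{16}.$$

By Proposition 3, $k^2$ extra CRNAs remove all faults in these instances. The order $k$ per shift in Propositions 2 and 3 is thus optimal. It remains optimal if the conclusion is relaxed to allow any number of additional faults that depends only on $k$.

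**COROLLARY 2.** *Fix $c^f,c^h,c^u>0$. Over all instances with $k$ shifts, ample rosters and $c_s^f=c^f$ for all $s$, the supremum of $v^*-v^{LP}$ is $\Theta(k^2)$ as $k\to\infty$.*

## 6. Conclusion

Measured in CRNAs, the worst-case integrality gap of SCSH with $k$ contiguous shifts is $\Theta(k)$ per shift, regardless of the size of the hospital or the distribution of surgery durations. This requires the relaxation to treat handovers from the dummy CRNA in the same way as all others.

Two questions remain open. The first is whether the assignments of Proposition 2 can be found in polynomial time. The second is whether the bound extends to the model with overtime.

## References

Alon N, Moshkovitz D, Safra S (2006) Algorithmic construction of sets for $k$-restrictions. *ACM Transactions on Algorithms* 2(2):153–177.

Alon N, West DB (1986) The Borsuk–Ulam theorem and bisection of necklaces. *Proceedings of the American Mathematical Society* 98(4):623–628.

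Antoniadis A, Hüffner F, Lenzner P, Moldenhauer C, Souza A (2011) Balanced interval coloring. *Proceedings of STACS 2011*; arXiv:1012.3932.

Bhatia R, Chuzhoy J, Freund A, Naor J (2007) Algorithmic aspects of bandwidth trading. *ACM Transactions on Algorithms* 3(1).

Ghildiyal S, Muralidhara VN (2026) Scheduling with mandatory breaks: NP-hardness and an additive-one approximation. arXiv:2609.34254.

Hobby CR, Rice JR (1965) A moment problem in $L_1$ approximation. *Proceedings of the American Mathematical Society* 16(4):665–670.

Kim K, Mehrotra S (2015) A two-stage stochastic integer programming approach to integrated staffing and scheduling with application to nurse management. *Operations Research* 63(6):1431–1451.

Knuth DE (1995) Two-way rounding. *SIAM Journal on Discrete Mathematics* 8(2):281–290.

Kolen AWJ, Kroon LG (1993) On the computational complexity of (maximum) shift class scheduling. *European Journal of Operational Research* 64:138–151.

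Kolen AWJ, Kroon LG (1994) An analysis of shift class design problems. *European Journal of Operational Research* 79:417–430.

Kryeziu A (2026) Residual centering and error bounds for convex approximation of mixed-integer recourse. arXiv:2608.00245.

Lovász L, Spencer J, Vesztergombi K (1986) Discrepancy of set-systems and matrices. *European Journal of Combinatorics* 7(2):151–160.

Matoušek J (1999) *Geometric Discrepancy: An Illustrated Guide* (Springer).

Newman A, Neiman O, Nikolov A (2012) Beck's three permutations conjecture: a counterexample and some consequences. *Proceedings of FOCS 2012*, 253–262.

Romeijnders W, Schultz R, van der Vlerk MH, Klein Haneveld WK (2016) A convex approximation for two-stage mixed-integer recourse models with a uniform error bound. *SIAM Journal on Optimization* 26(1):426–447.

Sinha A, Bansal A, Ozaltin O, Russell M. A two-stage stochastic programming approach for CRNA scheduling with handovers. Preprint.

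Spencer J (1985) Six standard deviations suffice. *Transactions of the American Mathematical Society* 289(2):679–706.

## Appendix A: Rounding Lemmas

The first two lemmas are known.

**LEMMA 1.** *Let $\mathbf A$ be totally unimodular and $\mathbf z\in[-1,1]^B$. There is $\mathbf z'\in\{\pm1\}^B$ that agrees with every entry $\pm1$ of $\mathbf z$ and satisfies $\|\mathbf A(\mathbf z'-\mathbf z)\|_\infty<2$. For rational $\mathbf z$, it can be found in polynomial time.*

*Proof.* Put $\mathbf u=(\mathbf z+\mathbf 1)/2$. Take a vertex $\mathbf u'$ of the integral polytope defined by $\lfloor\mathbf u\rfloor\le\mathbf u'\le\lceil\mathbf u\rceil$ and $\lfloor\mathbf{Au}\rfloor\le\mathbf{Au}'\le\lceil\mathbf{Au}\rceil$. Set $\mathbf z'=2\mathbf u'-\mathbf 1$. □

Incidence matrices of intervals are totally unimodular. Taking $\mathbf z=\mathbf 0$, any family of intervals can therefore be signed so that the signs of the intervals containing any given period sum to $-1$, $0$ or $1$.

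**LEMMA 2** (Spencer 1985, Lovász et al. 1986)**.** *There is an absolute constant $C_0$ with the following property. Let $\mathbf A$ have entries in $[-1,1]$, at most $N$ rows and at most $N$ columns. For every vector $\mathbf z$ with entries in $[-1,1]$, there is a sign vector $\mathbf z'$ with $\|\mathbf A(\mathbf z'-\mathbf z)\|_\infty\le C_0\sqrt N$.*

Part (a) of the next lemma is the Hobby–Rice theorem. Part (b) adds constraints whose positions move with the cuts.

**LEMMA 3.** *Let $\mathbf a_1,\dots,\mathbf a_B\in\mathbb R^D$.*

*(a) There is $\mathbf z\in[-1,1]^B$ with $\sum_bz_b\mathbf a_b=\mathbf 0$ such that every sign vector agreeing with the entries $\pm1$ of $\mathbf z$ has at most $D$ sign changes.*

*(b) Let $\phi_1,\dots,\phi_r$ be linear forms on $\mathbb R^B$ with $\sum_i|\phi_i(\mathbf z)|\le2\sum_{b<B}|z_b-z_{b+1}|$ for all $\mathbf z$. There is $\mathbf z\in[-1,1]^B$, with at most $2D$ entries different from $\pm1$, such that*

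$$\sum_bz_b\mathbf a_b=\mathbf 0\qquad\text{and}\qquad|\phi_1(\mathbf z)+\dots+\phi_i(\mathbf z)|\le4\quad\forall i.$$

*Proof.* Consider the sphere $\{\boldsymbol\xi\in\mathbb R^{q+1}:\|\boldsymbol\xi\|_1=B\}$. A point $\boldsymbol\xi$ divides $[0,B]$ into consecutive intervals of lengths $|\xi_i|$. Let $f$ equal $\operatorname{sgn}\xi_i$ on the $i$th interval, and put $z_b=\int_{b-1}^bf$. The map $\boldsymbol\xi\mapsto\mathbf z$ is continuous and odd. Since $f$ changes sign at most $q$ times, at most $q$ entries of $\mathbf z$ differ from $\pm1$, and

$$\sum_{b<B}|z_b-z_{b+1}|\le\int_0^1\sum_{b<B}|f(b-1+u)-f(b+u)|\,du\le2q.$$

By the Borsuk–Ulam theorem, every continuous odd map from this sphere to $\mathbb R^q$ has a zero.

For (a), take $q=D$ and a zero of $\sum_bz_b\mathbf a_b$. The $b$th entry of an agreeing sign vector is a value that $f$ takes on a subinterval of $[b-1,b]$. The vector therefore has at most $D$ sign changes.

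For (b), take $q=2D$, so that $\sum_i|\phi_i(\mathbf z)|\le8D$. For $x\ge0$, define

$$\gamma_{\mathbf z}(x)=\sum_i\operatorname{sgn}(\phi_i(\mathbf z))\,\min\Big\{|\phi_i(\mathbf z)|,\ \Big(x-\sum_{h<i}|\phi_h(\mathbf z)|\Big)^+\Big\}.$$

This is the position at time $x$ of a point that starts at $0$, visits the partial sums in order at unit speed, and then stops. For fixed $x$, it is continuous and odd in $\mathbf z$. Choose a zero of

$$\Big(\sum_bz_b\mathbf a_b,\ \gamma_{\mathbf z}(8),\ \gamma_{\mathbf z}(16),\ \dots,\ \gamma_{\mathbf z}(8D)\Big)\in\mathbb R^{2D}.$$

The function $\gamma_{\mathbf z}$ is 1-Lipschitz and vanishes at $0,8,\dots,8D$. Hence $|\gamma_{\mathbf z}|\le4$ on $[0,8D]$. Every partial sum is visited by time $8D$. □

## Appendix B: Proof of Propositions

**Proof of Proposition 1.** (a) Replacing each CRNA by their label turns an assignment into feasible plans of no greater cost. Conversely, take feasible plans. Their maximal runs of label $s$ are intervals, at most $n_s$ of which contain any period. Interval coloring distributes these runs among $n_s$ CRNAs without splitting any of them.

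(b) Take a rational optimal solution of (1) with common denominator $N$. Make $N$ copies of each surgery, each in its own OR, and call $N\mathbf n$ CRNAs. By (a), this instance has an assignment of cost at most $NL(\mathbf n)$. Proposition 5 of Sinha et al. states that some optimal second-stage solution has handovers from regular CRNAs only at the ends of their shifts. The plans of such a solution are regular. Averaging them over the copies gives a solution of (1) of cost at most $L(\mathbf n)$.

(c) If a random plan has marginals $y_{\ell vt}$, then

$$\Pr[\pi(t)\ne\pi(t+1)]\ge\sum_\ell(y_{\ell vt}-y_{\ell v(t+1)})^+.$$

Conversely, given marginals, a Markov chain that couples each two consecutive marginals maximally attains equality for every $t$. □

**Proof of Proposition 2.** Denote the given vector by $\mathbf n^0$, and put $\mathbf n=\lceil\mathbf n^0\rceil+36k\mathbf 1$. Let $\boldsymbol\lambda$ be an optimal solution of (1) for $\mathbf n$ that is supported on regular plans. Let $\mu_{st}\ge0$ be optimal dual prices for its capacity constraints. Put $\mu_{0t}=0$ and $\Pi=\sum_{s,t}\mu_{st}$. Weak duality at $\mathbf n^0$ and strong duality at $\mathbf n$ give

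$$L(\mathbf n^0)\ge L(\mathbf n)+36k\Pi.\tag{3}$$

By complementary slackness, each plan in the support minimizes $c(\pi)+\sum_t\mu_{\pi(t)t}$ among the plans of its surgery. We will construct plans with loads at most $n_s+O(k)$ and total cost at most $L(\mathbf n)+36k\Pi$.

*Step 1: Cells.* Cut $T$ before the first period and after the last period of every shift. This gives at most $2k+1$ intervals. Call a surgery *bad* if it lies within one current interval and has a nonconstant plan in the support. While a bad surgery exists, choose one, say on $[x,y]$, with $y$ smallest, and cut between $y-1$ and $y$. Let $m$ be the number of these additional cuts, and call the final intervals *cells*.

By regularity, the nonconstant plan of the chosen surgery has label $0$ on $[x,u-1]$ and some label $s$ on $[u,y]$, where $x<u\le y$. The constant plan $s$ is also available, so complementary slackness gives $\sum_{t=x}^{u-1}\mu_{st}\ge c^h$. A surgery chosen later ends at or after $y$ and does not cross the new cut, so it starts at or after $y$. The sets $[x,y-1]$ of the chosen surgeries are therefore disjoint, and

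$$mc^h\le\Pi.\tag{4}$$

*Step 2: Patterns.* A *piece* is a nonempty intersection of a surgery with a cell. Pieces fall into four *groups*. The piece of a surgery that lies within one cell is *short*. For every other surgery, the first piece is a *head*, the last is a *tail*, and the rest are *middles*.

On a piece, a regular plan is either constant or changes once, from $0$ to a shift $s$. Its *type* on the piece is accordingly $0$, $s$ or $0s$, so there are $2k+1$ types. A *pattern* gives a type to every piece of a surgery. It uses only shifts that cover the piece, and it gives no short piece a type $0s$. By Step 1, every plan in the support has a pattern.

Writing the types of a pattern $P$ in order gives a word over $S\cup\{0\}$. Let $\bar c(P)$ be $c^h$ times the number of unequal adjacent letters in this word, plus $c^u$ times the total length of the pieces of type $0$. A period with label $0$ in a piece of type $0s$ is a *waiting period*. The cost of a plan in the support equals the cost $\bar c$ of its pattern plus $c^u$ for each waiting period.

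For a group $g$, a type $\tau$ and a period $t$, let $Z_{g\tau t}(P)=1$ if $P$ has a piece of group $g$ and type $\tau$ containing $t$. Otherwise, let $Z_{g\tau t}(P)=0$.

*Step 3: Halving.* We claim that there is an absolute integer constant $C_1$ with the following property. Let $(P_i,P_i')$ be finitely many *pairs*, each consisting of two patterns of one surgery. Then there are patterns $R_i$ of the same surgeries such that

$$\Big|\sum_i\big(2Z_{g\tau t}(R_i)-Z_{g\tau t}(P_i)-Z_{g\tau t}(P'_i)\big)\Big|\le C_1k\qquad\forall g,\tau,t,\tag{5}$$

$$\sum_i\big(2\bar c(R_i)-\bar c(P_i)-\bar c(P'_i)\big)\le36kmc^h.\tag{6}$$

Regard each pair as a separate copy of its surgery. We give every piece a sign $\varepsilon$. The pattern $R_i$ follows $P_i$ where $\varepsilon=1$ and follows $P_i'$ where $\varepsilon=-1$.

Consider a piece with type $\tau$ in $P_i$ and type $\tau'$ in $P'_i$. In each of its periods, it contributes $\varepsilon$ to the sum in (5) for $\tau$, and $-\varepsilon$ to the sum for $\tau'$. Its *class* consists of its cell, its group and the ordered pair $(\tau,\tau')$. Classes with $\tau=\tau'$ contribute nothing, so at most $4k$ classes contribute to any one sum.

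Sign the short pieces class by class using Lemma 1. Their sums in (5) are then at most $4k$ in absolute value.

Order each class of heads by increasing start, and each class of tails by decreasing end. The pieces of such a class that contain a given period form an initial segment. Within each class, match the first piece with the second, the third with the fourth, and so on.

Form a multigraph whose vertices are the pairs with more than one piece, with an edge for each two matched pieces. It is a union of two matchings, so its components are paths and even cycles. Let $\chi$ be a proper coloring of its vertices by $\pm1$. On the pieces of pair $i$, write $\varepsilon=\chi_iz$, where the signs $z$ remain to be chosen. Two matched pieces with equal $z$ have opposite $\varepsilon$.

Index the coordinates of $\mathbb R^D$ by a cell and a type, so that $D\le(2k+1)(2k+1+m)$. To a middle of pair $i$ in cell $K$ with types $(\tau,\tau')$, attach the vector $\chi_i(\mathbf e_{K\tau}-\mathbf e_{K\tau'})$, where $\mathbf e$ denotes a unit vector. A middle fills its cell. Hence the sums in (5) for middles are the coordinates of the $z$-weighted sum of these vectors.

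*Case 1: $m>k$.* Here $D\le9km$. Lay the pieces in a row by walking along each component, passing through each pair from head to tail or from tail to head. Open each cycle between two consecutive pieces of one pair. Matched pieces are then adjacent. Consecutive pieces of a pair are also adjacent, except at the openings.

Merge each two matched pieces into one *bead*, and let every other piece be a bead by itself. Middles keep their vectors, and all other beads get the zero vector. Apply Lemma 3(a), and round the result by Lemma 1. The latter applies because the nonzero vectors are columns of the incidence matrix of a directed graph.

The sums for middles are now less than $2$ in absolute value. Matched pieces have equal $z$, so each class of heads or tails contributes at most $1$. The sums for heads and tails are thus at most $4k$, which proves (5).

The row has at most $D$ sign changes. The signs at the opening of a cycle can differ only if the row has a sign change within that cycle. Therefore $\varepsilon$ differs between consecutive pieces of a pair in at most $2D$ places.

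Let $R'_i$ be the patterns given by $-\varepsilon$, which also satisfy (5). The cost $\bar c$ is a sum of terms for single pieces and terms in $\{0,c^h\}$ for the boundaries between pieces. Together, $R_i$ and $R_i'$ have the same terms as $P_i$ and $P_i'$, except at boundaries where $\varepsilon$ changes. Hence

$$\sum_i\big(\bar c(R_i)+\bar c(R_i')\big)\le\sum_i\big(\bar c(P_i)+\bar c(P_i')\big)+4Dc^h.$$

The cheaper of the two families satisfies (6).

*Case 2: $m\le k$.* Here $D\le12k^2$. We use one value $z_i$ for all pieces of pair $i$. Lay the pairs in a row along the components, and let $\mathbf a_i$ be the sum of the vectors of the middles of pair $i$.

To an edge $\{i,i'\}$ attach the form $\chi_iz_i+\chi_{i'}z_{i'}=\pm(z_i-z_{i'})$. List these forms class by class, in the order in which the pieces were matched. Apart from one closing edge in each cycle, the edges join distinct pairs of neighbors in the row. By the triangle inequality, the term of a closing edge is at most the sum of the other terms of its cycle. The hypothesis of Lemma 3(b) therefore holds. Let $\mathbf z$ be the vector that it provides.

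The sums in (5) for heads, middles and tails are linear forms in $\mathbf z$ with coefficients in $\{0,\pm1\}$. Those for middles vanish at $\mathbf z$. The sum of $\chi_iz_i$ over an initial segment of a class is a difference of two partial sums of edge forms, plus at most one further term. It is thus at most $9$ in absolute value, and the sums for heads and tails are at most $36k$.

It remains to round at most $2D$ fractional entries. Restrict the linear forms to these entries. There are at most $D$ distinct forms for middles. For a fixed cell and type, the form for heads changes with $t$ only when a fractional head involving that type begins. Each head involves at most two types, so there are at most $4D$ distinct nonzero forms for heads. The same holds for tails.

Lemma 2 now rounds $\mathbf z$ with additional error at most $C_0\sqrt{9D}=O(k)$, which proves (5). Each $R_i$ is one of $P_i$ and $P'_i$, and reversing all signs selects the other. The cheaper choice satisfies (6) with right-hand side zero. This proves the claim.

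*Step 4: Selecting one pattern per surgery.* The solution $\boldsymbol\lambda$ induces weights on patterns. Call the weighted totals of the $Z_{g\tau t}$ the *counts*.

Choose $q$ such that $2^q$ is at least the number of patterns of positive weight. Round all weights down to multiples of $2^{-q}$, and give each surgery's remainder to its cheapest pattern in the support. Less than one unit of weight moves. The counts therefore change by less than $1$, and the weighted cost $\bar c$ does not increase.

For $\delta=2^{-q},2^{-q+1},\dots,1/2$ in turn, proceed as follows. All weights are multiples of $\delta$. Each surgery has an even number of patterns whose weight is an odd multiple of $\delta$. Pair these patterns and apply Step 3. Subtract $\delta$ from the weights of $P_i$ and $P_i'$, and add $2\delta$ to the weight of $R_i$. All weights are now multiples of $2\delta$.

At the end, each surgery has a single pattern. The values of $\delta$ sum to less than $1$. Hence every count is within $\eta=C_1k+1$ of its original value, and the total cost $\bar c$ has risen by at most $36kmc^h$.

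*Step 5: Recovering plans.* Pieces of type $0$ or $s$ receive that label throughout. For the remaining pieces, fix a cell, a group and a type $0s$. Let $Z(t)$ and $\hat Z(t)$ be the original and final counts. Let $W(t)$ be the total weight, under $\boldsymbol\lambda$, of such pieces that are waiting in period $t$. Put $F=Z-W$, which is their load on shift $s$.

Heads and middles reach the end of the cell, so for these groups $\hat Z$ and $F$ are nondecreasing on the cell. So is $\hat F=\min\{\hat Z,\lceil F\rceil+\eta\}$. Order the selected pieces by start. Give the $i$th piece label $s$ when $\hat F(t)\ge i$, and label $0$ in its earlier periods. The load is $\hat F\le F+\eta+1$, and the number waiting is $(\hat Z-\lceil F\rceil-\eta)^+\le W$.

Tails begin with the cell, so for them $\hat Z$ and $W$ are nonincreasing on the cell. So is $\hat W=\min\{\hat Z,\lfloor W\rfloor\}$. Order the selected pieces by decreasing end. Give the $i$th piece label $0$ while $\hat W(t)\ge i$, and label $s$ afterwards. The number waiting is at most $W$, and the load is $(\hat Z-\lfloor W\rfloor)^+\le F+\eta+1$.

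A piece of type $0s$ may become constant in this step. This deletes a letter from the word of its pattern, which cannot increase the number of unequal adjacent letters. The number of waiting periods has not increased either. By (4) and (3), the resulting plans cost at most

$$L(\mathbf n)+36kmc^h\le L(\mathbf n)+36k\Pi\le L(\mathbf n^0).$$

The load of shift $s$ comes from type $s$ in four groups and from type $0s$ in three groups. It is therefore at most $n_s+4\eta+3(\eta+1)$. By Proposition 1(a), the result holds with $C=7C_1+46$. □

**Proof of Proposition 3.** Run Step 4 above directly on constant plans, without cells. In each halving, classify the pairs by their two labels, writing the smaller label first. Sign the surgery intervals of each class by Lemma 1, and keep the cheaper of this signing and its negative.

A shift occurs in at most $k$ classes, so its load changes by at most $k\delta$ in the halving with unit $\delta$. The final load is an integer smaller than $n_s+k+1$, and hence it is at most $\lceil n_s\rceil+k$. The cost never increases, and all plans remain constant. There are $O(\log(|V|(k+1)))$ halvings, each of which takes polynomial time. Finally, a solution of cost zero uses only constant plans. □

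**Proof of Corollary 1.** No load exceeds $|J|$, so capping the headcounts at $|J|$ does not change $Q$. Proposition 2 gives $Q(\omega,\hat{\mathbf n})\le L(\omega,\mathbf n^*)$ for every $\omega$. Moreover, $\hat n_s\le n_s^*+Ck+1$ and $\hat n_s\le\min\{|I_s|+Ck,|J|\}$. □

**Proof of Proposition 4.** Let $S=\{1,\dots,k\}$, and let $\mathcal A$ be the family of its subsets of size $k/2+1$. Let $\alpha$ be the number of these subsets that contain a given shift, so that $|\mathcal A|=2k\alpha/(k+2)$. Put

$$d=\alpha k/2,\qquad M=k^2+2H,\qquad G=2M+2,\qquad R=3H+2kM+2|\mathcal A|(k+1)M+1.$$

*Step 1: The instance.* For each shift $a$, enumerate the $d$ pairs $(A,b)$ with $a\in A\in\mathcal A$ and $b\in A\setminus\{a\}$. Take a complete $G$-ary tree of depth $d$, and give the $i$th pair to all nodes at depth $i$. A depth-first traversal *opens* each non-root node, visits its descendants, and then *closes* it. Call this sequence of steps the *pass* for $a$. A *round* consists of one pass for each shift. Concatenate $R$ rounds, and number all steps $1,\dots,\Lambda$.

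A *window* $X$ is a block of consecutive periods $(X,0),\dots,(X,\Lambda)$. The horizon consists of the following, in order:

- $k-1$ periods;
- a window $X_A$ for each $A\in\mathcal A$;
- a window $Y_B$ for each $B\in\mathcal A$;
- another $k-1$ periods.

Shift $s$ covers periods $s$ through $|T|-k+s$. Thus all shifts have equal length, and all are on duty in every window.

Each surgery has its own OR. It also has a *list* of shifts, which is used only in the analysis. Consider a node with pair $(A,b)$ in a pass for $a$, opened at step $\theta$ and closed at step $\theta'$. Put $B=(S\setminus A)\cup\{a,b\}$, which belongs to $\mathcal A$. The node gives a *main* surgery from $(X_A,\theta)$ to $(Y_B,\theta'-1)$, with list $A\cap B=\{a,b\}$.

Among the main surgeries whose lists contain $s$, let $o_{As}(\theta)$ count those that start in $X_A$ and are opened by step $\theta$. Let $f_{Bs}(\theta)$ count those that end in $Y_B$ and are closed by step $\theta$. We add two kinds of surgeries with list $\{s\}$:

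- Whenever $\lceil o_{As}/2\rceil$ increases at step $\theta$, add an *early* surgery from the first period of shift $s$ to $(X_A,\theta-1)$.
- Whenever $\lfloor f_{Bs}/2\rfloor$ increases at step $\theta$, add a *late* surgery from $(Y_B,\theta)$ to the last period of shift $s$.

Let $n_s$ be half the number of main surgeries whose lists contain $s$. Since $G$ is even, all counters are even at the end of each pass. Hence shift $s$ has exactly $n_s$ early surgeries and $n_s$ late surgeries.

Divide each surgery equally among the constant plans in its list. The load of $s$ is then

$$n_s+\tfrac12o_{As}(\theta)-\lceil\tfrac12o_{As}(\theta)\rceil\ \text{ at }(X_A,\theta),\qquad n_s-\tfrac12f_{Bs}(\theta)+\lfloor\tfrac12f_{Bs}(\theta)\rfloor\ \text{ at }(Y_B,\theta),$$

and it is $n_s$ in the other periods of the shift. Therefore $L(\mathbf n)=0$.

It also follows that the number of active surgeries in any period $t$ is at least $\sum_{s:\,t\in T_s}n_s-k/2$. This number equals $\sum_{s:\,t\in T_s}n_s$ outside the windows, and also when $\theta=0$ or $\theta$ ends a pass.

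*Step 2: Almost all surgeries follow their lists.* Suppose that $\mathbf n'$ admits an assignment with at most $H$ faults, and that

$$E=\sum_s(n_s'-n_s)<\frac{(k+2)(k-4)}{16}.$$

For this step only, delete the at most $H$ surgeries that contain a fault. Every remaining surgery has a constant label in $S$. Call it *stray* if this label is not in its list.

If the set of shifts off duty in some period is nonempty, then it is exactly the set on duty in another period outside the windows. The sum of $n'_s-n_s$ over this set is therefore at least $-H$. Consequently, the sum over the shifts on duty is always at most $E+H$. At most $E+2H+k/2\le M$ CRNAs are thus idle in any period. This bound also holds before the deletion.

No surgery ends before period $k$. The stray early surgeries of shift $s$ must therefore use CRNAs who were idle in period $s-1$, and shift $1$ has no stray early surgeries. Hence at most $kM$ early surgeries are stray. By symmetry, at most $kM$ late surgeries are stray.

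From $(X_A,0)$ to $(X_A,\Lambda)$, the total load of the shifts outside $A$ rises by at most $M$. The surgeries that end in this window are early surgeries with lists in $A$, so only stray ones can lower that load. It follows that at most $(k+1)M$ main surgeries starting in $X_A$ have a label outside $A$. Likewise, at most $(k+1)M$ main surgeries ending in $Y_B$ have a label outside $B$.

The list of a main surgery is $A\cap B$. Hence there are at most $2kM+2|\mathcal A|(k+1)M$ stray surgeries in all.

*Step 3: A clean round.* Each surgery belongs to the round whose steps define it. A round with steps $\theta_0+1,\dots,\theta_1$ occupies the periods with $\theta_0\le\theta\le\theta_1$ in every window. Call a round *clean* if none of its surgeries is stray or contains a fault, and no fault occurs in its periods.

A fault spoils at most three rounds: the round of its surgery, and at most two rounds that occupy its period. A stray surgery spoils one round. By the choice of $R$, some round is clean. Fix such a round.

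Let $\sigma_s(\theta)$ be the number of idle CRNAs of shift $s$ at position $\theta$, summed over all $2|\mathcal A|$ windows. At position $\theta_0$, exactly $E$ CRNAs are idle in each window. Some shift $a$ therefore satisfies

$$\sigma_a(\theta_0)\le\frac{2|\mathcal A|E}{k}=\frac{4\alpha E}{k+2}.\tag{7}$$

*Step 4: The pass for $a$.* In this pass of the clean round, every internal node has a child whose surgery has label $a$. Suppose otherwise, and let $(A,b)$ be the pair of the children. All $G$ children then have label $b$.

The pair $(A,b)$ occurs at only one depth. From the opening of the first child through the opening of the last, no other surgery with $b$ in its list therefore starts in $X_A$. Exactly $G/2$ early surgeries of shift $b$ end there during these steps. The number of idle CRNAs of shift $b$ thus falls by $G/2>M$, which is impossible.

Consequently, some root-to-leaf path has label $a$ on all of its $d$ surgeries. Let $\theta$ be the step that opens its leaf. At that step, these are the only main surgeries that have been opened and not closed. Adding the changes in idle counts over all windows gives

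$$\sigma_a(\theta)-\sigma_a(\theta_0)=\sum_A\big\lceil\tfrac12o_{Aa}(\theta)\big\rceil-\sum_B\big\lfloor\tfrac12f_{Ba}(\theta)\big\rfloor-d,$$

because the two sums are equal at $\theta_0$. We have $\sum_Ao_{Aa}(\theta)-\sum_Bf_{Ba}(\theta)=d$, and each sum has at most $\alpha$ nonzero terms. The right-hand side is therefore at most $\alpha-d/2$. Using (7),

$$0\le\sigma_a(\theta)\le\frac{4\alpha E}{k+2}+\alpha-\frac{\alpha k}{4}.$$

This gives $E\ge(k+2)(k-4)/16$, a contradiction. □

**Proof of Corollary 2.** Corollary 1 gives the upper bound. For even $k\ge6$, put $\Gamma=(k+2)(k-4)/16$. Take the instance of Proposition 4 as the only scenario, with $H\min\{c^h,c^u\}\ge(\Gamma+1)c^f$. Then $v^{LP}\le c^f\sum_sn_s$.

Consider any staffing $\mathbf n'$, and put $E=\sum_s(n_s'-n_s)$. There are three cases.

- If $E\ge\Gamma$, the staffing cost alone is at least $c^f(\sum_sn_s+\Gamma)$.
- If $0\le E<\Gamma$, there are more than $H$ faults, and they cost at least $\Gamma c^f$.
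- If $E<0$, at least $|E|$ surgeries are under-staffed at the end of each of the $R>H$ rounds in any one window. This costs at least $|E|(\Gamma+1)c^f$, while the saving on staffing is $|E|c^f$.

In each case, the total cost is at least $v^{LP}+\Gamma c^f$. For odd $k$, use the instance for $k-1$ and add a shift that meets no surgery. □
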